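# Proper efficiency of dual solutions in multiple objective fractional optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Weir asserts that a properly efficient solution of a concave-convex multiple objective fractional problem gives a properly efficient solution of the Mond–Weir dual. This is false even for linear problems, and a criterion is given in its place. For twice continuously differentiable problems satisfying Slater's condition and a second order condition, the dual solution is properly efficient if and only if every nonzero Kuhn–Tucker multiplier of the constraints can be paired with strictly positive weights on the objectives. The denominators need not be bounded. Under a constraint qualification a first order sufficient condition is also obtained. When no objective gradient vanishes, it is the weakest sufficient condition of first order.

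## 1. Introduction

In [16] Weir attached a dual of Mond–Weir type to the problem of maximizing several concave-convex ratios. His main result, Theorem 11 there, assumes bounded denominators and the Kuhn–Tucker constraint qualification. It states that each properly efficient primal point yields a properly efficient dual point with the same objective value.

Later work includes duality theorems formulated with efficiency [4, 14], extensions to other nonconvex problems [7], and duals built from conjugate functions and perturbations [2, 3]. Efficiency of the dual solution follows from weak duality. Its proper efficiency is more delicate, and we know of no earlier necessary and sufficient condition for it.

Some further condition is needed. The last step of the proof in [16] keeps the weights on the objectives fixed, although they are variables of the dual, and Example 5 below shows that the theorem fails as stated.

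This paper keeps Weir's dual unchanged and studies when his conclusion is true. Proper efficiency of the primal point provides *one* Kuhn–Tucker multiplier with positive weights. The dual turns out to depend on *all* the multipliers, through a condition (T) which can be checked by finitely many linear programs.

Condition (T) is necessary whenever the feasible points with the given objective value form a compact set (Theorem 7). It is necessary and sufficient under Slater's condition and a second order condition (Theorem 10). With compactness and a constraint qualification it is also the exact criterion for linearly independent objective gradients (Corollary 12), and for a class of linear fractional objectives (Theorem 13). Only the last of these results places a bound on the denominators. Section 4 shows that neither the compactness in Theorem 7 nor the second order condition in Theorem 10 can be omitted.

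## 2. Multipliers and proper efficiency

Inequalities between vectors are componentwise, $|\cdot|$ is the Euclidean norm, and $\lambda\cdot\nabla F$ means $\sum_i\lambda_i\nabla F_i$. The primal problem is

(FP) $\qquad$ 'maximize' $F(x)=\big(f_1(x)/g_1(x),\dots,f_k(x)/g_k(x)\big)$ subject to $x\in X,\ h(x)\ge0$.

Throughout, $k\ge2$ and $X\subseteq R^n$ is open and convex. On $X$ the $f_i$ are concave and nonnegative, the $g_i$ are convex and positive, and $h_1,\dots,h_m$ are concave. All these functions are differentiable, hence continuously differentiable. Each $F_i$ is then nonnegative and quasiconcave. The feasible set is denoted by $S$.

Fix $x_0\in S$. Put $z=F(x_0)$ and, for $x\in X$,
$$a(x)=\max_i\,(z_i-F_i(x))^+,\qquad b(x)=\max_i\,(F_i(x)-z_i)^+ .$$
Proper efficiency is meant in the sense of Geoffrion [6]. Thus $x_0$ is properly efficient if, for some $M$, $b(x)\le Ma(x)$ for all $x\in S$.

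Dividing $f_i$ and $g_i$ by $g_i(x_0)$, we may assume that $g_i(x_0)=1$. As in [16] we use the concave functions
$$K_i=f_i-z_ig_i=g_i\,(F_i-z_i),$$
for which $K(x_0)=0$ and $\nabla K(x_0)=\nabla F(x_0)$. Write
$$V=\{\nabla F(x_0)d: d\in R^n\},\qquad Z=\{x\in S:F(x)=z\}.$$

Let $\mathcal M$ be the polyhedral cone of pairs $(\lambda,y)\in R^k\times R^m$ such that
$$\lambda\ge0,\quad y\ge0,\quad \lambda\cdot\nabla F(x_0)+y\cdot\nabla h(x_0)=0,\quad y\cdot h(x_0)=0. \tag{1}$$
A member of $\mathcal M$ with $\lambda\ne0$ is a *multiplier*. It is *positive* if $\lambda>0$ and *degenerate* otherwise. Put $I(\lambda)=\{i:\lambda_i>0\}$.

**Lemma 1.** *Let $(\lambda,y)$ be a multiplier and $L=\lambda\cdot K+y\cdot h$. Then $L\le0$ on $X$, and $L$ and $\nabla L$ vanish on $Z$. If $\lambda>0$, then $Z$ is convex and the range of $\nabla K(x')$ contains $V$ for every $x'\in Z$.*

*Proof.* The concave function $L$ has zero value and zero gradient at $x_0$, so $L\le 0$. On $Z$ we have $L=y\cdot h\ge0$, so each point of $Z$ maximizes $L$.

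Let $\lambda>0$. Then $Z=\{x\in S:K(x)\ge0\}$, which is convex. Suppose that $x'\in Z$ and $\nu\cdot\nabla K(x')=0$. For small $\varepsilon>0$ the function $L+\varepsilon\nu\cdot K$ is concave, with zero value and zero gradient at $x'$. It also vanishes at $x_0$, so it is maximal there, and $\nu\cdot\nabla K(x_0)=0$. Taking orthogonal complements gives the last assertion. □

Let $J=\{j:h_j(x_0)=0\}$. Call $x_0$ *qualified* if each $d$ with $\nabla h_j(x_0)d\ge0$ for all $j\in J$ is a limit of vectors $(x_r-x_0)/t_r$ with $x_r\in S$ and $t_r\downarrow0$. This is Abadie's constraint qualification. It holds if $h$ is affine, under the Kuhn–Tucker qualification, and under *Slater's condition* that $h(\hat x)>0$ for some $\hat x\in X$. The next lemma is classical [6, 10].

**Lemma 2.** *Let $x_0$ be qualified.*

(a) *If $x_0$ is properly efficient, it has a positive multiplier.*

(b) *If $\lambda\ge0$, $\lambda\neq0$ and $\lambda\cdot K\le0$ on $S$, then $(\lambda,y)$ is a multiplier for some $y$.*

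*Proof.* Let $\nabla h_j(x_0)d\ge0$ for $j\in J$, and take $x_r,t_r$ as above. In case (a) we cannot have $\nabla F(x_0)d\ge0$ with $\nabla F(x_0)d\ne0$, since then $a(x_r)=o(t_r)$ while $b(x_r)/t_r$ has a positive limit. Tucker's theorem of the alternative [13, Chapter 2] gives the multiplier. In case (b) we have $\lambda\cdot\nabla F(x_0)d\le0$, and Farkas' lemma applies. □

Two conditions on the multipliers will be used.

> **(T)** For every multiplier $(\lambda,y)$ with $y\cdot\nabla h(x_0)\ne0$ there is $\lambda'>0$ such that $(\lambda',y)$ is a multiplier.

> **(S)** For every degenerate multiplier $(\lambda,y)$ the gradients $\nabla F_i(x_0)$, $i\in I(\lambda)$, span $R^n$.

Both hold if all multipliers are positive. It is enough to test (T) on a finite set of generators of $\mathcal M$, and each test is a linear program. Under Slater's condition, concavity shows that a multiplier has $y\cdot\nabla h(x_0)\ne0$ exactly when $y\ne0$.

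Call $x_0$ *regular* if $f,g,h$ are $C^2$ near $x_0$ and
$$d^T\,\nabla^2(\lambda\cdot F+y\cdot h)(x_0)\,d<0 \tag{2}$$
for every degenerate multiplier $(\lambda,y)$ and every $d\ne0$ with $\nabla F_i(x_0)d=0$ for all $i\in I(\lambda)$. For such $d$, the product rule shows that the left side of (2) equals $d^T\nabla^2L(x_0)d$, with $L$ as in Lemma 1. Regularity asks nothing of the positive multipliers.

**Lemma 3.** *Suppose that $x_0$ has a positive multiplier and that (T) fails. Then there are a multiplier $(\lambda,y)$ and a vector $w\in V$ with*
$$\lambda\cdot\nabla F(x_0)\neq0,\qquad w\le0,\qquad w\ne0,\qquad\lambda\cdot w=0 .$$
*If $x_0$ is also regular, then $Z=\{x_0\}$.*

*Proof.* Let $(\lambda,y)$ violate (T). It is degenerate, and $\lambda\cdot\nabla F(x_0)\ne0$ by (1). If no $w$ exists, Tucker's theorem gives $\nu$ with $\nu\cdot\nabla F(x_0)=0$ and $\nu_i>0$ for $i\notin I(\lambda)$. Then $(\lambda+\varepsilon\nu,y)$ is a positive multiplier for small $\varepsilon>0$, a contradiction.

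Suppose that $x_0+d\in Z$ with $d\ne0$. By Lemma 1, $K$ and $L$ vanish on the segment $[x_0,x_0+d]$. Hence $\nabla F(x_0)d=0$ and (2) fails, so $x_0$ is not regular. □

## 3. Duality

The dual of [16] is

(FD) $\qquad$ 'minimize' $F(u)$ subject to $u\in X$ and
$$\lambda\cdot\nabla F(u)+y\cdot\nabla h(u)=0,\quad y\cdot h(u)\le0,\quad y\ge0,\quad\lambda>0,\quad\sum_i\lambda_i=1 .$$
(The last sum is misprinted as $0$ in [16].) Call $u$ *dual feasible* if these constraints hold for some $\lambda$ and $y$.

For $u\in X$, $\mu\ge0$ and $y\ge0$ consider the concave function
$$\Phi(x)=\sum_i\mu_i\big(f_i(x)-F_i(u)g_i(x)\big)+y\cdot h(x). \tag{3}$$
It satisfies
$$\Phi(u)=y\cdot h(u),\qquad \nabla\Phi(u)=\sum_i\mu_ig_i(u)\nabla F_i(u)+y\cdot\nabla h(u).$$
So $u$ is dual feasible if and only if $\nabla\Phi(u)=0$ and $y\cdot h(u)\le0$ for some $\mu>0$ and $y\ge0$. We may scale these so that $\sum\mu_i=1$. The following is a quantitative form of [16, Theorem 10].

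**Lemma 4 (Weak Duality).** *Let $u$ be dual feasible, with $\mu,y$ as above, and put $\delta=F(u)-z$. For all $x\in X$,*
$$\mu\cdot K(x)+y\cdot h(x)-y\cdot h(u)\le\sum_i\mu_i\delta_ig_i(x)\le b(u)\max_ig_i(x). \tag{4}$$
*Moreover*
$$0\le y\cdot h(x_0)-y\cdot h(u)\le\mu\cdot\delta\le b(u),\qquad|\mu_i\delta_i|\le b(u)\ \text{ for all } i. \tag{5}$$

*Proof.* The first inequality in (4) is $\Phi(x)\le\Phi(u)$, and the second holds because $\delta_i\le b(u)$. Taking $x=x_0$ gives the first part of (5). It follows that $b(u)\ge\mu_i\delta_i\ge-\sum_{j\ne i}\mu_j\delta_j\ge-b(u)$. □

If $(\lambda,y)$ is a positive multiplier with $\sum\lambda_i=1$, then $(x_0,\lambda,y)$ is feasible for (FD), with value $z$. By (5) it is efficient. We call it a *dual solution at $x_0$*. It is properly efficient if and only if there is $M$ such that
$$a(u)\le M\,b(u)\quad\text{for all dual feasible }u. \tag{6}$$
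This condition involves only $z$. So it decides the question at once for all dual feasible points with value $z$.

**Example 5.** Let $X=(-1,1)^2$, $f(x)=(1+x_1,1+x_2)$, $g_1=g_2=1$ and $h(x)=-x$. The point $x_0=0$ maximizes both objectives, and all hypotheses of [16, Theorem 11] hold. For $0<\varepsilon<1$ the point $u=(-\frac12,\varepsilon)$ is dual feasible, with $\lambda=y=(2\varepsilon,1)/(1+2\varepsilon)$. Since $a(u)=\frac12$ and $b(u)=\varepsilon$, condition (6) fails.

To prove that (T) is necessary we must construct dual feasible points with prescribed values, to first order. This is done by solving a variational inequality.

**Lemma 6.** *Let $Z$ be compact, let $(\lambda,y)$ be a positive multiplier, and let $w\in V$ satisfy $\lambda\cdot w>0$. Then there are $t_r\downarrow0$ and dual feasible points $u_r$, converging to a point of $Z$, such that $K(u_r)=t_rw+o(t_r)$.*

*Proof.* Put $L=\lambda\cdot K+y\cdot h$. Fix $0<\eta<\min_i\lambda_i$, and write
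$$C=|\lambda|+\eta,\qquad\sigma(x,u)=\max_i|g_i(x)/g_i(u)-1| .$$
Choose $\rho>0$ so small that the compact convex set $B=\{u:\operatorname{dist}(u,Z)\le\rho\}$ lies in $X$, and $C\sigma(x,u)\le\eta/2$ whenever $x,u\in B$ and $|x-u|\le\rho$.

For $t>0$ and $u\in B$ define
$$e=tw-K(u),\qquad p=\frac{\eta\,e}{t+|e|},\qquad \pi=\big((-h_j(u))^+\big)_{j=1}^m .$$
Let $\Phi$ be the function (3) formed at $u$ with $\lambda+p>0$ in place of $\mu$ and $y+\pi$ in place of $y$. Then $G(u)=\nabla\Phi(u)$ depends continuously on $u$.

By Brouwer's theorem, as in [8], the map sending $u$ to the projection of $u+G(u)^T$ on $B$ has a fixed point $u=u_t$. There $G(u)(x-u)\le0$ for all $x\in B$. By concavity and Lemma 1,
$$\Phi(x)\le\Phi(u)=y\cdot h(u)-|\pi|^2\le-\lambda\cdot K(u)-|\pi|^2\qquad(x\in B). \tag{7}$$
On the other hand,
$$f_i(x)-F_i(u)g_i(x)=K_i(x)-K_i(u)g_i(x)/g_i(u),$$
and so
$$\Phi(x)\ge L(x)+p\cdot K(x)+\pi\cdot h(x)-(\lambda+p)\cdot K(u)-C\sigma(x,u)|K(u)| .$$
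Combining this with (7) gives, for all $x\in B$,
$$p\cdot\big(K(x)-K(u)\big)+|\pi|^2\le-L(x)-\pi\cdot h(x)+C\sigma(x,u)|K(u)| . \tag{8}$$

First let $x$ be the point of $Z$ nearest to $u$. Then $K(x)=0$ and the right side of (8) is at most $\frac\eta2|K(u)|$. Also
$$-p\cdot K(u)=p\cdot e-t\,p\cdot w\ge\eta(|e|-t)-\eta t|w|\ge\eta|K(u)|-\eta t(1+2|w|).$$
Hence $|K(u_t)|=O(t)$ and $|\pi|^2=O(t)$. Choose $t_r\downarrow0$ so that $u_r=u_{t_r}$ converges. Its limit $x'$ has $K(x')=0$ and $h(x')\ge0$, so $x'\in Z$. For large $r$ the point $u_r$ is therefore interior to $B$, and $G(u_r)=0$.

By Lemma 1 there is $d'$ with $\nabla K(x')d'=w$. Now use (8) with $t=t_r$ and $x=x'+td'$. We have $K(x)=tw+o(t)$, and $L(x)=o(t)$ by Lemma 1. Since $h(x')\ge0$,
$$-\pi\cdot h(x)\le|\pi|\,O(t)=o(t).$$
Finally $\sigma(x,u_r)\to0$. Thus (8) gives
$$\frac{\eta|e|^2}{t+|e|}=o(t).$$
As $e=O(t)$, it follows that $e=o(t)$, which is the required expansion. By (7),
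$$(y+\pi)\cdot h(u_r)\le-t_r\,\lambda\cdot w+o(t_r)<0$$
for large $r$. So $u_r$ is dual feasible. □

**Theorem 7.** *Suppose that $x_0$ has a positive multiplier and that $Z$ is compact. If the dual solution at $x_0$ is properly efficient, then (T) holds.*

*Proof.* Suppose that (6) holds and (T) fails. Take $(\lambda,y)$ and $w$ from Lemma 3. Put $q=(\lambda\cdot\nabla F(x_0))^T\neq0$ and, for $\varepsilon>0$,
$$w^\varepsilon=w+\varepsilon\nabla F(x_0)q .$$
Then $w^\varepsilon\in V$ and $\lambda\cdot w^\varepsilon=\varepsilon|q|^2>0$. Adding to $(\lambda,y)$ a small multiple of a positive multiplier makes it positive and preserves this inequality. So Lemma 6 applies to $w^\varepsilon$.

Let $0<m_1\le g_i\le m_2$ on $Z$ for all $i$. Apply (6) to the points $u_r$ of Lemma 6, use $F_i-z_i=K_i/g_i$, divide by $t_r$ and let $r\to\infty$. This gives
$$m_2^{-1}\max_i(-w_i^\varepsilon)^+\le M\,m_1^{-1}\max_i(w_i^\varepsilon)^+ .$$
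As $\varepsilon\to0$ the right side tends to zero and the left side does not. □

For the converse we examine a sequence along which (6) fails. Write $a_r=a(u_r)$, $b_r=b(u_r)$, $\delta^r=F(u_r)-z$ and $t_r=|u_r-x_0|$.

**Lemma 8.** *Let $x_0$ be qualified and suppose that (6) fails. Then there are dual feasible points $u_r$, with vectors $\mu^r,y^r$ as in Lemma 4, a degenerate multiplier $(\lambda,y)$, and vectors $w\neq0$ and $d\ne0$, such that*
$$b_r=o(a_r),\qquad\mu^r\to\lambda,\qquad\delta^r/a_r\to w\le0,$$
$$w_i=0\quad\text{and}\quad\nabla F_i(x_0)d=0\qquad(i\in I(\lambda)).$$
*Under Slater's condition we may require in addition that $y^r\to y$ and that one of the following holds:*

(A) *$u_r\to x_0$, $(u_r-x_0)/t_r\to d$ and $a_r=O(t_r)$;*

(B) *$\lambda\cdot K+y\cdot h$ vanishes at $x_0+td$ for all small $t\ge0$.*

*Proof.* Choose dual feasible $u_r$ with $a_r>rb_r$. Since $F\ge0$ we have $a_r\le\max_i z_i$, and so $b_r\to0$. Put $d_r=(u_r-x_0)/t_r$. Passing to a subsequence, let
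$$\mu^r\to\lambda,\qquad\delta^r/a_r\to w,\qquad d_r\to d.$$
Then $\sum\lambda_i=1$, $w\le0$ and $\min_i w_i=-1$. For $i\in I=I(\lambda)$, (5) gives $\delta^r_i=O(b_r)$, so that $w_i=0$. Hence $I$ is a proper subset of $\{1,\dots,k\}$.

Letting $r\to\infty$ in (4) shows that $\lambda\cdot K\le0$ on $S$, and Lemma 2(b) supplies $y$. Under Slater's condition we choose $y$ differently. By (4) at $x=\hat x$ the $y^r$ are bounded, so we may assume that $y^r\to y$. By (4) and (5), $\lambda\cdot K+y\cdot h\le0$ on $X$, with equality at $x_0$. So $(\lambda,y)$ is again a multiplier.

Suppose that $t_r\to0$. Then $a_r\le|\delta^r|=O(t_r)$, which gives (A). For $i\in I$ we get $\delta_i^r=o(t_r)$, and hence $\nabla F_i(x_0)d=0$.

Otherwise we may assume that $t_r\ge\rho>0$, where the closed ball of radius $\rho$ about $x_0$ lies in $X$. Fix $t\in[0,\rho]$. The points $x_r=x_0+td_r$ lie on $[x_0,u_r]$ and converge to $x=x_0+td$. By concavity and (5),
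$$y^r\cdot h(x_r)\ge y^r\cdot h(u_r)\ge-b_r. \tag{9}$$
With (4) this gives $\lambda\cdot K(x)\le0$. For $i\in I$, quasiconcavity gives $F_i(x_r)\ge\min(z_i,z_i+\delta_i^r)$, so $K_i(x)\ge0$. Hence $K_i(x_0+td)=0$ for $i\in I$ and $0\le t\le\rho$, and again $\nabla F_i(x_0)d=0$. Under Slater's condition (9) also gives $y\cdot h(x)\ge0$, and (B) follows from Lemma 1. □

**Theorem 9.** *Let $x_0$ be qualified and properly efficient for (FP). If (S) holds, then there is a dual solution at $x_0$, and it is properly efficient for (FD).*

*Proof.* Existence follows from Lemma 2(a). Condition (S) excludes the vector $d$ of Lemma 8. □

We come to the main result. Its proof uses Hoffman's theorem [9]: the distance from a point to the solution set of a fixed consistent linear system is at most a constant times the residual at that point. The use of this bound together with a second order condition is familiar from the stability theory of nonlinear programs [15].

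**Theorem 10 (Strong Duality).** *Let (FP) satisfy Slater's condition, and let $x_0$ be properly efficient and regular. Then there is a dual solution at $x_0$, and it is properly efficient for (FD) if and only if (T) holds.*

*Proof.* Existence follows from Lemma 2(a). If (T) fails, then $Z=\{x_0\}$ by Lemma 3, and Theorem 7 shows that the dual solution is not properly efficient.

Now suppose that (T) holds and (6) fails, and apply Lemma 8. Put $L=\lambda\cdot K+y\cdot h$. Regularity gives $d^T\nabla^2L(x_0)d<0$, which excludes (B). So (A) holds, and $b_r=o(t_r)$.

Let $\Phi_r$ be the function (3) formed with $u_r,\mu^r,y^r$. Its gradient vanishes at $u_r$, and its Hessian tends to $\nabla^2L(x_0)$ uniformly on $[x_0,u_r]$. By Taylor's formula there is $c>0$ such that, for large $r$,
$$c\,t_r^2\le\Phi_r(u_r)-\Phi_r(x_0)\le\mu^r\cdot\delta^r\le b_r. \tag{10}$$

Put $v^r=\nabla F(x_0)(u_r-x_0)\in V$. By (10), $\delta^r-v^r=O(t_r^2)=o(a_r)$. Hence
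$$v^r/a_r\to w,\qquad w\in V .$$
Since $g_i(u_r)=1+O(t_r)$, (5) gives
$$\mu^r\cdot K(u_r)=\mu^r\cdot\delta^r+O(t_rb_r).$$
Also $K(u_r)\le v^r$ by concavity. Therefore, by (10),
$$\mu^r\cdot v^r\ge c\,t_r^2-o(t_r^2). \tag{11}$$

We shall contradict (11). The pairs $(\mu^r,y^r)$ are bounded. So the equation $\nabla\Phi_r(u_r)=0$ and (5) show that they satisfy (1) with residual $O(t_r)$. By Hoffman's theorem there are $(\hat\lambda^r,\hat y^r)\in\mathcal M$ with
$$|\mu^r-\hat\lambda^r|=O(t_r).$$

Fix $s\in(0,1)$ and put
$$\tilde v^r=v^r-(1-s)a_rw=a_r\big(sw+o(1)\big)\in V .$$
Let $(\lambda^*,y^*)$ be one of a finite set of generators of $\mathcal M$. If $\lambda^*\cdot\nabla F(x_0)=0$, then $\lambda^*\cdot\tilde v^r=0$. If not, (T) gives $\lambda'>0$ with $\lambda'\cdot\nabla F(x_0)=\lambda^*\cdot\nabla F(x_0)$. Since $w\in V$, we then have $\lambda^*\cdot w=\lambda'\cdot w<0$, so $\lambda^*\cdot\tilde v^r<0$ for large $r$.

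It follows that $\hat\lambda^r\cdot\tilde v^r\le0$ for large $r$. Using $\mu^r\cdot w\le0$ and $a_r=O(t_r)$, we obtain
$$\mu^r\cdot v^r\le\mu^r\cdot\tilde v^r\le(\mu^r-\hat\lambda^r)\cdot\tilde v^r\le C\,t_r^2\,\big(s+o(1)\big),$$
with $C$ independent of $s$. For $s$ so small that $Cs<c$, this contradicts (11). □

**Corollary 11.** *Let (FP) satisfy Slater's condition and let $x_0$ be properly efficient. Suppose that $f,g,h$ are $C^2$ near $x_0$ and that each $\nabla^2f_i(x_0)$ is negative definite. Then the dual solution at $x_0$ is properly efficient if and only if (T) holds.*

*Proof.* The matrix $\nabla^2L(x_0)$ is negative definite for every multiplier, so $x_0$ is regular. □

When the objective gradients are independent, the criterion can be stated without derivatives. Condition (c) below is a qualification of Slater type of the kind used in [12] to obtain positive multipliers. Its equivalence with (b) is standard; compare also [11].

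**Corollary 12.** *Let $x_0$ be qualified and properly efficient, and consider the statements:*

(a) *the dual solution at $x_0$ is properly efficient;*

(b) *every multiplier is positive;*

(c) *for each $i$ there is $x\in S$ with $F_j(x)>F_j(x_0)$ for all $j\ne i$.*

*Then (b) and (c) are equivalent and imply (a). If $Z$ is compact and the $\nabla F_i(x_0)$ are linearly independent, all three are equivalent.*

*Proof.* By Lemma 1, (c) excludes a multiplier with $\lambda_i=0$. Suppose that (c) fails for some $i$. Then the concave functions $K_j$, $j\ne i$, are not simultaneously positive anywhere on the convex set $S$. By the Fan–Glicksberg–Hoffman theorem [5], some nontrivial nonnegative combination of them is nonpositive on $S$. Lemma 2(b) then gives a degenerate multiplier. So (b) and (c) are equivalent, and they imply (a) by Theorem 9.

If the gradients are independent, every multiplier has $y\cdot\nabla h(x_0)\ne0$, and $y$ determines $\lambda$. Thus (T) is the same as (b), and Theorem 7 applies. □

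For $k=2$, condition (c) says that $x_0$ maximizes neither objective on $S$.

Linear fractional objectives need not give regular points, but they can be treated directly.

**Theorem 13.** *Let all $f_i$ and $g_i$ be affine, with every $g_i/g_j$ bounded on $X$. Let $x_0$ be qualified and properly efficient, let $Z$ be compact, and suppose that $\nabla F(x_0)d_0>0$ for some $d_0\in R^n$. Then the dual solution at $x_0$ is properly efficient if and only if (T) holds.*

*Proof.* Necessity is Theorem 7. Suppose that (T) holds and (6) fails, and apply Lemma 8. We may assume that $g_i(u_r)/g_1(u_r)\to\gamma_i\in(0,\infty)$ for each $i$. Since $K$ is affine, $K(u_r)\in V$. Hence the vector
$$w'=(\gamma_iw_i)_{i=1}^k=\lim_{r\to\infty}\frac{K(u_r)}{a_rg_1(u_r)}$$
belongs to $V$. It satisfies $w'\le0$, $w'\ne0$ and $\lambda\cdot w'=0$. But $\lambda\cdot\nabla F(x_0)d_0>0$, so (T) applies to $(\lambda,y)$. It gives $\lambda'>0$ with $\lambda\cdot w'=\lambda'\cdot w'<0$, a contradiction. □

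## 4. Sharpness

The next theorem shows that, when no objective gradient vanishes, (S) is the weakest condition on $\nabla F(x_0)$, $h(x_0)$ and $\nabla h(x_0)$ that can serve in Theorem 9. The construction is related to the classical fact that a limit of efficient points may be dominated [1].

**Theorem 14.** *Suppose that $x_0$ has a positive multiplier, that $\nabla F_i(x_0)\neq0$ for all $i$, and that (S) fails. Then there is a problem (FP), with $g_i=1$, smooth $f_i$ and affine $h$, and with the same $\nabla F(x_0)$, $h(x_0)$ and $\nabla h(x_0)$, in which $x_0$ is properly efficient, $Z=\{x_0\}$, and the dual solution at $x_0$ is not properly efficient.*

*Proof.* Take $x_0=0$ and write $c_i=\nabla F_i(0)^T$. Let $(\bar\lambda,\bar y)$ be a positive multiplier. Let $(\lambda,y)$ violate (S), put $I=I(\lambda)$, and let $d$ be a unit vector orthogonal to all $c_i$ with $i\in I$. Put
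$$q=\sum_i\lambda_ic_i,\qquad\bar q=\sum_i\bar\lambda_ic_i,\qquad\beta=\sum_{i\notin I}\bar\lambda_i>0 .$$
Choose the sign of $d$ so that $\bar q\cdot d\ge0$. If $q\ne0$, let $e=q$. If $q=0$, let $e=\pm c_i$ for some $i\in I$, with the sign chosen so that $\bar q\cdot e\ge0$. In either case $e\ne0$ and $e=\sum\nu_ic_i$, where $\nu_i=0$ for $i\notin I$.

On $X=\{x:|x|<2\}$ write $s=d\cdot x$ and $p=x-sd$. Define a new problem by
$$F_i(x)=C+c_i\cdot x-\frac{|p|^2}{3+s}\quad(i\in I),\qquad F_i(x)=C+c_i\cdot x-\gamma s^2\quad(i\notin I),$$
with $h$ replaced by its linearization at $0$. Here $\gamma>\max_i|c_i|$, and $C$ is so large that $F>0$ on $X$. The $F_i$ are concave. By (1), the function $\bar\lambda\cdot(F-F(0))+\bar y\cdot h$ is negative except at $0$. So $0$ is the only maximizer of $\bar\lambda\cdot F$ on $S$. It is therefore properly efficient [6], and $Z=\{0\}$.

For small $\tau>0$ put $u=d+\tau e$ and
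$$\varepsilon=\frac{\tau^2|e|^2}{32\gamma\beta},\qquad\lambda^\tau=\alpha\lambda+\varepsilon\bar\lambda+\frac\tau2\nu,\qquad y^\tau=\alpha y+\varepsilon\bar y,$$
where $\alpha$ is chosen so that $\sum_{i\in I}\lambda_i^\tau=1$. Then $\alpha\to1/\sum\lambda_i$ as $\tau\to0$, and $\lambda^\tau>0$ for small $\tau$. At $u$ we have $s=1$ and $p=\tau e$. By (1), the gradient of $\lambda^\tau\cdot F+y^\tau\cdot h$ at $u$ is
$$\frac\tau2e+\Big(-\frac\tau2e+\frac{\tau^2|e|^2}{16}d\Big)-2\gamma\varepsilon\beta\,d=0 .$$
Also, for small $\tau$,
$$y^\tau\cdot h(u)=-(\alpha q+\varepsilon\bar q)\cdot u=-\alpha\tau\,q\cdot e-\varepsilon\,\bar q\cdot d-\varepsilon\tau\,\bar q\cdot e\le0 .$$
So $u$ is dual feasible. As $\tau\to0$, $F(u)\to F(d)$, where $F_i(d)=C$ for $i\in I$ and $F_i(d)<C$ for $i\notin I$. Thus $b(u)\to0$ while $a(u)$ has a positive limit, and (6) fails. □

**Example 15.** On the open unit disc let $g_i=1$, $h(x)=-x_1-x_2$ and $f_i(x)=3+c_i\cdot x-|x|^2$, where
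$$c_1=(1,0),\qquad c_2=(0,1),\qquad c_3=(1,1).$$
The point $x_0=0$ maximizes $f_1+f_2+f_3$ on $S$, so it is properly efficient. Its multipliers are given by $\lambda_1+\lambda_3=\lambda_2+\lambda_3=y$. Hence (T) holds, while $\lambda=(0,0,1)$ violates (S). By Corollary 11 the dual solution is properly efficient, although degenerate multipliers exist.

Theorem 14 produces a smooth problem with the same gradients and the same constraint function whose dual solution is not properly efficient. So regularity cannot be omitted from Theorem 10.

**Example 16.** Let $X=(-1,1)^3$, $x_0=0$, $h(x)=(-x_1,-x_2)$ and
$$F(x)=\Big(\frac{2+x_1+x_3}{2+x_3},\ 1+x_2\Big).$$
The point $x_0$ maximizes both objectives and has a positive multiplier. The multiplier $\lambda=(1,0)$, $y=(\frac12,0)$ violates (T).

The equality constraint of (FD) forces $u_1=0$ and $y_2>0$, and then $y\cdot h(u)\le0$ gives $u_2\ge0$. So $a(u)=0$ at every dual feasible point, and (6) holds. Here $Z=\{(0,0)\}\times(-1,1)$. Thus compactness cannot be omitted from Theorems 7 and 13 or from the last assertion of Corollary 12.

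**Remark 17.** No criterion is claimed for a general nonregular point at which (T) holds and (S) fails. Example 15 shows that first derivatives alone cannot provide one.
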